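# Convergence of Joint PSRO by Counting Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Policy-Space Response Oracles (JPSRO) converges to a correlated or coarse correlated equilibrium in n-player, general-sum extensive form games. Existing proofs wait for the best response oracle to run out of new policies. They therefore need deterministic responses, or a further hypothesis and argument to control stochastic ones. We remove this step with one observation: a profitable best response cannot have the same support as a policy already in the pool. The resulting proof is two short paragraphs. It treats both equilibrium concepts at once, and covers every exact oracle and every equilibrium meta-solver. An example shows that the number of deterministic policies does not bound the running time in this generality.

## 1 Introduction

Oracle methods solve a large game by repeatedly solving a small one and enlarging it with best responses. Double oracle (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) find Nash equilibria of two-player, zero-sum games in this way. Marris et al. (2021) carried the approach to n-player, general-sum games with JPSRO. Their main result (Theorems 6 and 7) is that JPSRO converges to a coarse correlated equilibrium (CCE) or a correlated equilibrium (CE), according to the variant used.

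The algorithm allows any maximizing policy as a best response (BR). The original proof, however, argues that the pools of policies must stop growing because deterministic policies are finite in number. Stochastic BRs can form a continuum, and then the pools need not stop growing. In this work we count the *supports* present in the pools. The proof never needs the pools to stabilize, so the way the oracle breaks ties plays no part in it.

Section 2 gives the definitions, and Section 3 contains the complete proof and compares it with earlier ones. Section 4 shows that the count of supports cannot be replaced by a count of deterministic policies. Appendix A treats variants that skip some BRs.

The closest related work is Liu et al. (2024, Section 3.1 and Appendix A). They point out that the original proof assumes deterministic BRs. They extend it to oracles that assign one fixed mixture, such as the maximum entropy one, to each subset of the deterministic policies. Counting subsets is thus already part of their argument. Our addition is that the mixing weights are irrelevant, by the classical indifference principle (Nash, 1951). The pigeonhole scheme is that of double oracle. Termination because no support repeats is also familiar from active set methods (e.g. Wolfe, 1976).

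A second line of work handles infinite strategy sets by compactness, for CEs (Stein et al., 2011) and for Nash equilibria (Adam et al., 2021; Kroupa & Votroubek, 2021). Those arguments apply to continuous games, but they give convergence in the limit rather than an exact equilibrium after finitely many iterations.

## 2 Preliminaries

This section fixes notation for policies, equilibria and the algorithm.

### 2.1 Policies

Consider a finite n-player extensive form game in which no play visits an information state twice. Every game with perfect recall has this property. A policy $\rho$ of player $p$ gives a distribution $\rho(\cdot|s)$ over the actions $\mathcal A(s)$ at each information state $s$ of that player. Its *support* is the set of pairs $(s,a)$ with $\rho(a|s)>0$. Write $\Pi_p^*$ for the set of all policies of $p$, and $D_p$ for the finite subset of deterministic ones. The expected payoff of $p$ under a joint policy $\pi=(\pi_p,\pi_{-p})$ is $G_p(\pi)$.

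Since no state is visited twice, a player may draw the actions for all states independently before play begins. Hence

$$G_p(\rho,\pi_{-p})=\sum_{d\in D_p}w_\rho(d)\,G_p(d,\pi_{-p}),\qquad w_\rho(d)=\prod_s\rho(d(s)|s),\tag{1}$$

where the weights $w_\rho(d)$ sum to one. Marris et al. also take policies to be mixtures of deterministic ones.

### 2.2 Correlated Equilibria

Let $\sigma$ be a distribution over $\Pi_1\times\dots\times\Pi_n$, where each *pool* $\Pi_p\subseteq\Pi^*_p$ is finite. The *gain functions* of player $p$ measure the advantage of deviating to a policy $\rho\in\Pi_p^*$:

$$\begin{aligned}
\text{CCE:}\quad g(\rho)&=\mathbb E_{\pi\sim\sigma}\big[G_p(\rho,\pi_{-p})-G_p(\pi)\big],\\
\text{CE:}\quad g(\rho)&=\mathbb E_{\pi\sim\sigma}\big[G_p(\rho,\pi_{-p})-G_p(\pi)\,\big|\,\pi_p=r\big].
\end{aligned}$$

For CCE each player has one gain function. For CE a player has one for each recommendation $r\in\Pi_p$ of positive probability.

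By definition, $\sigma$ is a *(C)CE of the meta-game* if every gain function of every player $p$ is nonpositive on $\Pi_p$. It is a *(C)CE of the full game* if each is nonpositive on all of $\Pi_p^*$. These are the normal form notions used by Marris et al.

### 2.3 Joint PSRO

JPSRO starts from arbitrary finite nonempty pools. Iteration $t=0,1,\dots$ has two steps.

1. The meta-solver returns any (C)CE $\sigma^t$ of the current meta-game.
2. For each player $p$ and each gain function $g$ of $p$ under $\sigma^t$, the oracle returns any maximizer of $g$ over $\Pi_p^*$. This BR is added to the pool of $p$.

The two kinds of gain function give JPSRO(CCE) and JPSRO(CE). The BR objectives of Marris et al. differ from these gain functions by additive constants, so they have the same maximizers. Both steps may be random or depend on the history.

## 3 Convergence to Equilibria

Let $K$ be the number of pairs (player, support) among the policies that the oracle can return. Then

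$$K\le\sum_p\ \prod_{s\text{ of }p}\big(2^{|\mathcal A(s)|}-1\big),$$

and $K\le\sum_p|D_p|$ if the oracle returns only deterministic policies.

**Theorem 1 (CCE Convergence).** *In every run of JPSRO(CCE), all but at most $K$ of the distributions $\sigma^t$ are CCEs of the full game.*

**Theorem 2 (CE Convergence).** *In every run of JPSRO(CE), all but at most $K$ of the distributions $\sigma^t$ are CEs of the full game.*

*Proof.* By (1), every gain function satisfies $g(\rho)=\sum_d w_\rho(d)g(d)$. So $\rho$ maximizes $g$ exactly when every $d$ with $w_\rho(d)>0$ does, and this condition depends only on the support of $\rho$.

Suppose $\sigma^t$ is not a (C)CE of the full game. Then for some gain function $g$ the oracle returns a maximizer $\rho$ with $g(\rho)>0$. If that player's pool already held a policy $\rho'$ with the same support, then $\rho'$ would also maximize $g$, giving

$$0<g(\rho)=g(\rho')\le0,$$

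where the last inequality holds because $\sigma^t$ is a (C)CE of the meta-game. So iteration $t$ brings a new support into some pool, which can happen at most $K$ times. ∎

### 3.1 Termination

Suppose the algorithm is stopped at the first iteration in which no BR has positive gain. Then it stops at some $t\le K$, and $\sigma^t$ is an exact (C)CE of the full game. As in Liu et al. (2024, Algorithm 1), the output is the distribution that passed the test. (The original pseudocode calls the meta-solver once more before returning, and that further distribution is untested.)

If the algorithm is never stopped, every $\sigma^t$ from some iteration onward is an exact (C)CE. The (C)CE gap of Marris et al., a weighted sum of the positive parts of the maximal gains, is then zero. Since $K$ is at most exponential in the size of the game tree, their exponential worst case is recovered as well.

### 3.2 Comparison with Earlier Proofs

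The existing route has three parts:

- **(a)** The oracle has finitely many possible outputs. This is immediate for deterministic BRs. For stochastic BRs, Liu et al. obtain it by imposing a fixed mixing rule.
- **(b)** The pools therefore stabilize.
- **(c)** Stable pools force a zero gap, and so an equilibrium. Marris et al. prove this separately for CCE and CE.

The proof above has no counterpart to (a) or (b), both of which can fail for stochastic oracles. One chain of inequalities replaces both versions of (c), and the only price is the two sentences on indifference.

| Proof | Hypothesis on the oracle | Count for player $p$ |
|---|---|---|
| Marris et al. | deterministic BRs | $\lvert D_p\rvert$ |
| Liu et al. | one fixed mixture per subset of $D_p$ | $2^{\lvert D_p\rvert}-1$ |
| This work | any BR | $\prod_s(2^{\lvert\mathcal A(s)\rvert}-1)$ |

The second count can be doubly exponential in the size of the game tree, while the third is at most singly exponential.

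A deterministic policy is determined by its support. For a deterministic oracle, our first paragraph is therefore unnecessary and our second is the classical double oracle argument. We claim no new idea in that special case. The simplification is that the same short argument proves the unrestricted theorem.

## 4 Necessity of Counting Supports

One might hope to keep the original count by charging each stochastic BR to a deterministic policy. This is impossible, even in normal form games. The proof is in Appendix B.

**Theorem 3 (Exponentially Long Runs).** *For every $m\ge1$ there is a symmetric two-player normal form game with $4m$ actions per player, and a run valid for both variants of JPSRO, whose first $2^m-1$ distributions are neither CEs nor CCEs of the full game.*

This game has $8m$ deterministic policies in total, and $K\le 2(2^{4m}-1)$. Thus for two-player games with $N$ actions each, the worst case number of iterations is $2^{\Theta(N)}$ when arbitrary BRs are allowed.

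## 5 Discussion

The proof uses little about the algorithm, so it also covers two variants from the experiments of Marris et al.

**Discarding responses.** It is enough that one BR of positive gain is added whenever one exists. The bound $K$ therefore holds when each player keeps only a BR of largest gain.

**Approximate meta-solvers.** Suppose the meta-solver guarantees only $g\le\epsilon_t$ on the pools. Replacing $0$ by $\epsilon_t$ in the proof shows that, in all but at most $K$ iterations, $g\le\epsilon_t$ holds for all policies. The same is true if each CE gain function is multiplied by the probability of its recommendation, as in the $\epsilon$-CE definition of Marris et al., because the maximizers do not change.

Exactness of the BRs does matter to the argument. A nearly optimal policy can share its support with a poor one, so we make no claim about approximate oracles. The theorems also do not say that $\sigma^t$ tends to a single distribution, since a meta-solver may keep moving between equilibria.

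## 6 Conclusions

Whether a policy is a best response depends only on its support. Each iteration of JPSRO that is out of equilibrium must therefore find a new support. This fact proves convergence to CCEs and to CEs, for deterministic and stochastic oracles alike.

## A Relaxing the Best Response Schedule

Marris et al. (2021, Appendix E.5.3) also allow the oracle to be queried on only some of the gain functions in each iteration. Assume that every returned BR of positive gain is added to its pool. By the proof in Section 3, such a BR has a new support, so at most $K$ iterations return one.

The conditions of Marris et al. can be stated as follows.

**Schedule condition.** For CCE, every player is queried infinitely often. For CE, every recommendation that has positive probability infinitely often is queried infinitely often.

**Solver condition.** The distribution $\sigma^t$ does not change while the pools, regarded as sets, do not change.

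**Theorem 4 (Relaxed Convergence).** *Assume both conditions. Suppose that the oracle has finitely many possible outputs, as in the original proof, or that only BRs of positive gain are added. Then $\sigma^t$ is eventually constant and equal to a (C)CE of the full game.*

*Proof.* In either case the pools change only finitely often. So the pools and $\sigma^t$ are constant from some iteration $T$ onward. Each gain function of $\sigma^T$ is queried after $T$. Its maximum is nonpositive, since otherwise the BR would enlarge a pool. ∎

Marris et al. remark without proof that suitably randomized queries should make the solver condition unnecessary. The count gives a precise version.

**Theorem 5 (Random Queries).** *Fix $q>0$. Suppose that, conditional on the history up to and including $\sigma^t$, each gain function of $\sigma^t$ is queried with probability at least $q$. Then the expected number of iterations in which $\sigma^t$ is not a (C)CE of the full game is at most $K/q$. In particular, this number is almost surely finite.*

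*Proof.* Let $B_t$ be the event that $\sigma^t$ is not a (C)CE of the full game. Let $P_t$ be the event that iteration $t$ returns a BR of positive gain. On $B_t$ some gain function has a positive maximum, so $\Pr(P_t)\ge q\Pr(B_t)$. At most $K$ of the events $P_t$ occur, so $q\sum_t\Pr(B_t)\le\sum_t\Pr(P_t)\le K$. ∎

## B Proof of Theorem 3

The run passes through a sequence of diagonal meta-game equilibria indexed by bit strings. Zhang & Sandholm (2024, Theorem 3.4) use this pattern with deterministic policies in a game tree. Here the strings are stored in the supports of stochastic policies.

*Proof.* The actions are the triples $(i,a,b)\in\{1,\dots,m\}\times\{0,1\}^2$. A player who uses $(i,a,b)$ against $(i',a',b')$ receives $1$ if $i=i'$ and $a=b'$, and $0$ otherwise.

Let $M=2^m$ and let $h$ denote Hamming distance. List the strings of $\{0,1\}^m$ as $u^0,\dots,u^{M-1}$ so that consecutive strings are at distance one (a Gray code), and put $u^M=u^{M-1}$. For $0\le k<M$, let $x^k$ be the policy that is uniform on the $m$ actions $(i,u^k_i,u^{k+1}_i)$. Start both pools at $\{x^0\}$.

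Suppose that at iteration $t\le M-2$ both pools are $\{x^0,\dots,x^t\}$. Let $\sigma^t$ be the point mass on $(x^t,x^t)$, for which the CE and CCE gain functions coincide. Against $x^t$, the action $(i,a,b)$ earns $1/m$ if $a=u^{t+1}_i$, and $0$ otherwise. Hence $x^k$ earns $\big(m-h(u^k,u^{t+1})\big)/m^2$. As $h(u^t,u^{t+1})=1$, each player's gain is

$$g(x^k)=\frac{1-h(u^k,u^{t+1})}{m^2}.$$

For $k\le t$ we have $u^k\ne u^{t+1}$, so $g(x^k)\le0$. Thus $\sigma^t$ is a valid output of the meta-solver. The policy $x^{t+1}$ earns the maximum possible payoff $1/m$, so it is a BR, and its gain is $1/m^2>0$. Therefore $\sigma^t$ is not a (C)CE of the full game, and the oracle may add $x^{t+1}$ to both pools. Induction on $t$ completes the proof. ∎
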